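# Reusing One Incentive Plan Across Budgets: Asymptotically Sharp Limits for Randomized Plans under Convex and Sigmoid Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firms often fix the order in which incentives will be released before they know the final budget. Umrawal, Bhimaraju, Robson, and Varshney (2026) use such a nested plan for fractional influence maximization with affine response. They report a $1-1/e$ guarantee and propose convex and sigmoid responses as the next step. We show that no nested plan can retain this guarantee there, and we determine what replaces it.

Suppose that every response curve has elasticity at most $h$. As $h\to\infty$, the largest fraction of the optimal influence that a randomized nested plan can guarantee in expectation at every budget is
$$\frac{4}{h\,(\ln h+\ln\ln h+O(1))}.$$
For uncapped Hill curves with coefficient at most $h$, the same formula holds with $2\pi$ in place of $4$. The impossibility results hold regardless of computing power. Given value oracles, matching plans for a bounded budget range can be computed in polynomial time. Deterministic plans can guarantee only $e^{-\Theta(h)}$, and they fall below $1-1/e$ already for two users with quadratic response.

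## 1. Introduction

Influencer campaigns are commonly funded in stages. A firm commits some payments, receives more money, and commits more. Since a payment cannot be taken back, the allocation at a larger budget must contain the allocation at a smaller one. We call such a family of allocations a *nested plan*.

Nestedness is a central attraction of the Budgeted Generalized Fractional Influence Maximization (BGFIM) framework of Umrawal et al. (2026). Their users have different costs, and adoption probabilities are affine in the incentive. Their greedy order does not depend on the budget, so one run produces a dictionary of solutions for all budgets. They note that real response is often convex or S-shaped, and they list these curves first among their future steps.

We ask how much of the dictionary's guarantee can survive that extension. With a steep response curve, an influencer is a good choice only when the budget is close to their price. Moreover, a small amount already spent elsewhere can cancel most of the benefit. We quantify both effects and prove matching bounds.

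### 1.1 Contributions

The *ratio* of a plan is the fraction of the optimal influence that it secures, in expectation, at its worst budget.

1. **Optimal ratio of randomized plans.** As $h\to\infty$, the best ratio is $\kappa/[h(\ln h+\ln\ln h+O(1))]$. Here $\kappa=4$ for curves of elasticity at most $h$, and $\kappa=2\pi$ for uncapped Hill curves with coefficient at most $h$ (Corollary 1). An efficient oracle algorithm attains these constants on any bounded budget range, with no additional factor of $1-1/e$.

2. **Role of heterogeneous costs.** Suppose that all users share the curve $\min\{1,x\}^h$, or all share $x^h/(1+x^h)$, and that costs lie in $[1,W]$. The reciprocal of the best randomized ratio is then $(1+o(1))(h/\kappa)\ln\min\{W,h\}+O(1)$, uniformly in $W$. Equal costs permit a constant ratio, whereas every fixed $W>1$ forces a ratio of order $1/h$.

3. **Exponential loss for deterministic plans.** For elasticity at most $h$, the best deterministic ratio lies between $\varphi^{-2h}$ and $\varphi^{1-h}$, where $\varphi$ is the golden ratio (Theorem 3). At $h=2$, the upper bound is $0.618\ldots<1-1/e$.

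### 1.2 Organization

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 constructs the plans. Section 5 proves the impossibility results, and Section 6 concludes.

## 2. Conceptual Motivation and Related Literature

S-shaped response has a long history in marketing. The ADBUDG curve of Little (1970) is a Hill curve, and Ağralı and Geunes (2009) study allocation of a known budget under S-shaped returns. In networks, Kempe et al. (2003) established the submodularity of influence, and Yang et al. (2016) optimized continuous discounts. These works treat one budget at a time. For linear response, the fractional greedy analysis behind the plan of Umrawal et al. (2026) goes back to Wolsey (1982). Our proofs do not use the affine guarantee.

The closest literature concerns incremental maximization. For *accountable* objectives, whose value can be scaled down in proportion to solution size, Bernstein et al. (2022) obtain competitive ratio $\varphi^2$. Disser et al. (2023) prove a deterministic lower bound of $2.246$ and give a randomized $1.772$-competitive algorithm. This regime corresponds to $h=1$.

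Indivisible items correspond to $h=\infty$. If an item that overflows the unknown capacity may be discarded, constant ratios are possible (Disser et al. 2017). Without that option, even randomized policies have no constant ratio (Kawase et al. 2019). We are not aware of earlier tight bounds between these two regimes.

Several of our tools are borrowed:

- Randomly shifted geometric budgets come from online bidding (Chrobak et al. 2008).
- The positive half of Theorem 3 adapts the scaling rule of Bernstein et al. (2022).
- The dual quantity in Lemma 4 is the total sensitivity of Langberg and Schulman (2010). We bound it by geometric-mean symmetrization, in the spirit of Kingman (1961), and by the classical Möbius invariance of Cauchy matrices.
- For the exponential kernel, the test measure in Lemma 3 is the one associated with the magnitude of an interval (see Leinster and Willerton 2013).

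## 3. Mathematical Model and Problem Formulation

Let $V$ be a set of $n$ users, and let $\sigma(S)$ be the expected spread from seed set $S$ in the independent cascade model. The function $\sigma$ is monotone and submodular, with $\sigma(\emptyset)=0$ (Kempe et al. 2003). Our positive results use only these properties.

User $v$ has a unit cost $w_v>0$ and a continuous nondecreasing response $f_v:[0,\infty)\to[0,1]$. The cap $x_v\le1$ of BGFIM is represented by keeping $f_v$ constant beyond $1$. Under allocation $\mathbf x$, the seed set $S_0$ contains each $v$ independently with probability $f_v(x_v)$. We write
$$\tilde\sigma(\mathbf x)=\mathbb E[\sigma(S_0)],\qquad \mathrm{OPT}(k)=\max\{\tilde\sigma(\mathbf x):\mathbf x\ge0,\ \langle\mathbf w,\mathbf x\rangle\le k\}.$$

**Definition 1 (Response Classes).** Let $h\ge1$. The class $\mathcal E_h$ consists of the responses with *elasticity at most $h$*, meaning that $f(tx)\ge t^hf(x)$ for all $x\ge0$ and $t\in[0,1]$. Its subclass $\mathcal H_h$ consists of the *Hill curves*
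$$b+a\,\frac{x^\eta}{\theta^\eta+x^\eta},\qquad a,b\ge0,\quad a+b\le1,\quad\theta>0,\quad0<\eta\le h.$$

Capped affine responses belong to $\mathcal E_1$. We treat the following two cases together.

| Case | Class $\mathcal C$ | Model curve $f(x)$ | Kernel $K(s)$ | $\kappa=\int_{\mathbb R}K$ |
|---|---|---|---|---|
| Power | $\mathcal E_h$ | $\min\{1,x\}^h$ | $e^{-\lvert s\rvert/2}$ | $4$ |
| Hill | $\mathcal H_h$ | $x^h/(1+x^h)$ | $\operatorname{sech}(s/2)$ | $2\pi$ |

In both cases,
$$f(x)=f(1)\,x^{h/2}K(h\ln x)\qquad(x>0).\tag{1}$$

**Definition 2 (Nested Plan).** A nested plan is a coordinatewise nondecreasing family $(\mathbf x(k))_{k>0}$ of allocations with $\langle\mathbf w,\mathbf x(k)\rangle\le k$. A randomized nested plan is a distribution over such families. It has ratio $\rho$ if $\mathbb E[\tilde\sigma(\mathbf x(k))]\ge\rho\,\mathrm{OPT}(k)$ for every $k>0$.

Every realization of a randomized plan must therefore respect every budget.

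**Problem 1 (Nested BGFIM).** Determine the supremum $\rho(\mathcal C)$ of the ratios attainable by randomized nested plans on all instances with responses in $\mathcal C$.

We write $\rho^{\det}(\mathcal C)$ for the deterministic counterpart. We write $\rho_W(f)$ for the randomized value when all responses equal $f$ and all costs lie in $[1,W]$.

Campaigns that fund a single user will be important. Define
$$g_v(k)=\sigma(\{v\})f_v(k/w_v),\qquad G(k)=\max_v g_v(k).$$
Any allocation that spends at least $k$ on $v$ has value at least $g_v(k)$.

**Lemma 1.** *If all responses lie in $\mathcal E_h$, then:*

*(a) $\tilde\sigma(t\mathbf x)\ge t^h\tilde\sigma(\mathbf x)$ and $\mathrm{OPT}(tk)\ge t^h\mathrm{OPT}(k)$ for $t\in[0,1]$;*

*(b) $\mathrm{OPT}(k)\le G(k)+2\,\mathrm{OPT}(2k/3)$.*

*Proof.* The multilinear extension of $\sigma$ is monotone, vanishes at zero, and is concave along nonnegative directions (Calinescu et al. 2011). Scaling $\mathbf x$ by $t$ retains at least a $t^h$ fraction of each adoption probability. This gives (a).

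For (b), fix an optimal allocation. For every $B\subseteq V$, submodularity gives
$$\mathrm{OPT}(k)\le\mathbb E[\sigma(S_0\cap B)]+\mathbb E[\sigma(S_0\setminus B)].$$
If at least $k/3$ is spent on some user $v$, take $B=\{v\}$. The two terms are then at most $G(k)$ and $\mathrm{OPT}(2k/3)$. Otherwise, add users to $B$ until the spending on $B$ reaches $k/3$ or $B=V$. Each side then costs at most $2k/3$. ∎

## 4. Efficient Nested Plans with Provable Guarantees

We handle the two terms in Lemma 1(b) separately. The second term leaves spare budget, so a constant fraction of it is easy to secure.

**Lemma 2 (Background Plan).** *Some randomized nested plan has expected value at least $\mathrm{OPT}(2k/3)/40$ at every budget $k$.*

*Proof.* For each $c>0$, fix an allocation $\mathbf y(c)$ with cost at most $9c/8$ and value at least $\mathrm{OPT}(c)/2$. An optimal allocation qualifies. The slack is for efficient computation.

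Draw $U$ uniformly from $\{0,\frac1{20},\dots,\frac{19}{20}\}$, set $c_j=9^{j+U}$ for $j\in\mathbb Z$, and let
$$\mathbf x(k)=\sum_{j:\,c_j\le3k/4}\mathbf y(c_j).$$
This family is nested and costs at most $(9/8)^2(3k/4)<k$. Since $\log_9(9/8)>1/20$, some $c_j$ lies in $[2k/3,3k/4]$ with probability at least $1/20$. ∎

The first term determines the leading constant, through the following inequality.

**Lemma 3.** *In either case, if $m_1,\dots,m_N$ lie in an interval of length $D$ and $q_1,\dots,q_N\ge0$, then*
$$\Big(\sum_iq_i\Big)^2\le\Big(\frac D\kappa+2\Big)\sum_{i,j}q_iq_jK(m_i-m_j).$$

*Proof.* The Fourier transforms of the two kernels are $1/(\xi^2+1/4)$ and $2\pi\operatorname{sech}(\pi\xi)$. Both are positive, so the form $[\nu,\omega]=\iint K(s-t)\,d\nu(s)\,d\omega(t)$ is positive semidefinite.

Both kernels also satisfy
$$\frac1\kappa\int_s^\infty K(t)\,dt\le\frac{K(s)}2\qquad(s\ge0).\tag{2}$$
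For the exponential kernel this is an equality. For the Hill kernel, put $\vartheta=2\arctan e^{-s/2}\in(0,\pi/2]$. Then (2) reads $\vartheta/\pi\le(\sin\vartheta)/2$, which follows from the concavity of the sine.

Take the interval to be $[0,D]$. Let $\omega$ have density $1/\kappa$ on it, together with an atom of mass $1/2$ at each endpoint. By (2), the atoms compensate for the two missing tails, so $\int K(m-t)\,d\omega(t)\ge1$ for $m\in[0,D]$. Hence $\nu=\sum_iq_i\delta_{m_i}$ satisfies $[\nu,\omega]\ge\sum_iq_i$.

In $[\omega,\omega]$, the density contributes at most $D/\kappa$, the cross terms at most $1$, and the atoms at most $1$. The Cauchy–Schwarz inequality finishes the proof. ∎

**Lemma 4 (One Lottery for Many Budgets).** *In either case, let $L\ge0$ and assume one of the following:*

*(i) all responses lie in $\mathcal C$, and $I=[k_0,e^Lk_0]$ for some $k_0>0$;*

*(ii) all responses equal $f$, all costs lie in $[1,e^L]$, and $I=(0,\infty)$.*

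*Then some probability distribution $\lambda$ on $V$ satisfies*
$$\sum_v\lambda_vg_v(k)\ge\frac{G(k)}{hL/\kappa+3}\qquad\text{for all }k\in I.$$

*Proof.* **Step 1: duality.** By compactness of the simplex, it suffices to consider finitely many budgets $k_1,\dots,k_N\in I$ with $G(k_j)>0$. By the minimax theorem, it then suffices to show, for every probability vector $p$, that
$$M:=\max_v\sum_jp_j\frac{g_v(k_j)}{G(k_j)}\ge\frac1{hL/\kappa+3}.$$
Clearly $M>0$. Put $\mu_j=p_j/(MG(k_j))$, and let $\psi_i$ be a curve $g_v$ that attains $G(k_i)$. Then $\sum_j\mu_j\psi_j(k_j)=1/M$, and
$$\sum_j\mu_j\psi_i(k_j)\le1\qquad\text{for every }i.\tag{3}$$
We will use only (3) and the form of the curves to prove
$$\sum_j\mu_j\psi_j(k_j)\le hL/\kappa+3.\tag{4}$$

**Step 2: symmetrization.** Put $q_j=\mu_j\psi_j(k_j)$ and discard the indices with $q_j=0$. Let $Q_{ij}=\psi_i(k_j)/\psi_j(k_j)$. By (3), $\sum_jQ_{ij}q_j\le1$. The arithmetic–geometric mean inequality gives
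$$\sum_iq_i\ge\sum_{i,j}q_iq_jQ_{ij}\ge\sum_{i,j}q_iq_j\sqrt{Q_{ij}Q_{ji}}.$$
By Lemma 3, inequality (4) follows once we find points $m_i$ in an interval of length $hL+\ln4$ such that
$$Q_{ij}Q_{ji}=\frac{\psi_i(k_j)\psi_j(k_i)}{\psi_i(k_i)\psi_j(k_j)}\ge K(m_i-m_j)^2.\tag{5}$$
The fraction in (5) is unchanged when rows or columns of the matrix $(\psi_i(k_j))$ are multiplied by positive numbers. In particular, the users' audience sizes cancel.

**Step 3: the power case.** Under (i), if $k_i\le k_j$, then $\psi_i(k_j)\ge\psi_i(k_i)$ and $\psi_j(k_i)\ge(k_i/k_j)^h\psi_j(k_j)$. Thus (5) holds with $m_i=h\ln k_i$.

Under (ii), moving $k_j$ to the nearest point of $[1,e^L]$ only rescales column $j$. The same argument then applies.

**Step 4: Hill curves with a common coefficient.** Let $R=e^{hL}$. Under (i), rescale budgets so that $k_0=1$. Assume for now that each $\psi_i(k)$ is a multiple of $k^h/(k^h+Y_i)$ with $Y_i\ge0$, and put $X_j=k_j^h$. Under (ii), instead put $X_i=w_i^h$ and $Y_j=k_j^h$, where $w_i$ is the cost of the user with curve $\psi_i$.

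Either way, the matrix entries equal $1/(X+Y)$ up to row and column factors, with $X\in[1,R]$ and $Y\ge0$. We have the identity
$$\frac{X-\frac12}{2R-X}+\frac{Y+\frac12}{2R+Y}=\frac{(2R-\frac12)(X+Y)}{(2R-X)(2R+Y)},$$
and both summands on the left lie in $[1/(4R),1]$. After further row and column scaling, the matrix is therefore $1/(T_j+C_i)$, with all $T_j,C_i\in[1/(4R),1]$.

Write $T_i=e^{m_i+\tau_i}$ and $C_i=e^{m_i-\tau_i}$. The $m_i$ lie in an interval of length $\ln(4R)=hL+\ln4$. Expanding the products gives
$$Q_{ij}Q_{ji}=\frac{(T_i+C_i)(T_j+C_j)}{(T_j+C_i)(T_i+C_j)}
=\frac{\cosh(\tau_i+\tau_j)+\cosh(\tau_i-\tau_j)}{\cosh(\tau_i+\tau_j)+\cosh(m_i-m_j)}.$$
For $a,b,c\ge1$, we have $(a+b)/(a+c)\ge(a+1)/(a+c)\ge2/(1+c)$. Hence
$$Q_{ij}Q_{ji}\ge\frac2{1+\cosh(m_i-m_j)}=K(m_i-m_j)^2,$$
which is (5).

**Step 5: general Hill curves under (i).** For $0<\gamma<1$ and $X>0$, the scalar form of the resolvent formula of Kato (1960) gives
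$$\frac{X^\gamma}{1+X^\gamma}=\frac{\sin\pi\gamma}{\pi}\int_0^\infty\frac X{X+Y}\,\frac{Y^{\gamma-1}\,dY}{1+2Y^\gamma\cos\pi\gamma+Y^{2\gamma}}.$$
Apply this with $\gamma=\eta/h$ whenever $\eta<h$. It follows that each $\psi_i$ has the form $\int e_Y\,d\nu_i(Y)$, where $e_Y(k)=k^h/(k^h+Y)$ and $\nu_i$ is a nonnegative measure on $[0,\infty)$. The baseline $b$ corresponds to an atom at $Y=0$.

Let $Z(Y)=\sum_j\mu_je_Y(k_j)>0$. By (3), the measure $Z\,d\nu_i$ has mass at most $1$. Some $Y_i$ therefore satisfies $e_{Y_i}(k_i)/Z(Y_i)\ge\psi_i(k_i)$. Replacing $\psi_i$ by $e_{Y_i}/Z(Y_i)$ preserves (3) and does not decrease the left side of (4). Steps 2 and 4 now apply. ∎

We next run these lotteries on widely separated budget windows. For $h\ge3$, set
$$\ell=\lceil\ln(h\ln h)\rceil+2,\qquad\delta=\frac e{e^\ell-1},\qquad A=\frac{\ell\,(h/\kappa+3)}{1-1/(2\ln h)}.$$
Then $\delta\le1/(2h\ln h)$ and $A=(h/\kappa)(\ln h+\ln\ln h+O(1))$.

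> **Algorithm 1 (Spaced Lotteries).**
>
> 1. With probability $80/(A+80)$, return the background plan of Lemma 2.
> 2. Otherwise, choose a uniform residue modulo $\ell$. Call the integers with this residue *active*.
> 3. For each active $j$, draw a user $v_j$ from the lottery of Lemma 4(i) for $[e^j,e^{j+1}]$.
> 4. At budget $k$, for every active $j$ with $e^j\le k$, spend $(1-\delta)\min\{k,e^{j+1}\}$ on $v_j$. Payments to the same user add up.

**Theorem 1 (Guarantee at Every Budget).** *In either case:*

*(a) If $h\ge3$ and all responses lie in $\mathcal C$, Algorithm 1 is a randomized nested plan with ratio $1/(A+80)$.*

*(b) If $h\ge1$, all responses equal $f$, and all costs lie in $[1,W]$, some randomized nested plan has ratio $1/((h/\kappa)\ln W+83)$.*

*Proof.* (a) Each payment in Line 4 is nondecreasing in $k$. Let $j$ be the largest active index with $e^j\le k$. Total spending is at most
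$$(1-\delta)k+\sum_{i\ge1}e^{j+1-i\ell}=(1-\delta)k+\delta e^j\le k.$$

Conditional on reaching Line 2, the index $j=\lfloor\ln k\rfloor$ is active with probability $1/\ell$. When it is, the value is at least
$$g_{v_j}((1-\delta)k)\ge(1-h\delta)\,g_{v_j}(k).$$
By Lemma 4, the expected value conditional on reaching Line 2 is at least $G(k)/A$. Lemmas 2 and 1(b) now bound the overall expected value from below by
$$\frac{G(k)+2\,\mathrm{OPT}(2k/3)}{A+80}\ge\frac{\mathrm{OPT}(k)}{A+80}.$$

(b) Draw one user from the lottery of Lemma 4(ii), with $L=\ln W$, and always give that user the whole budget. Mix this plan with the background plan as in (a), using $(h/\kappa)\ln W+3$ in place of $A$. ∎

**Time Complexity.** Assume value oracles for $\sigma$, $\tilde\sigma$, and the responses, and restrict budgets to $[k_{\min},k_{\max}]$. Only $O(1+\ln(k_{\max}/k_{\min}))$ windows and background allocations are needed.

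Each lottery in Algorithm 1 can be found by a linear program on the grid $e^{j+i/\lceil h^2\rceil}$, $0\le i\le\lceil h^2\rceil$. Rounding a budget down to this grid changes $G$ by a factor of at most $e^{1/h}$, which is absorbed by the $O(1)$ term in $A$.

To compute $\mathbf y(c)$, create items $(v,i)$ of cost $ic/(8n)$ for $1\le i\le8n$. Evaluate a set of items by spending on each user the largest cost selected for that user. This objective is monotone and submodular: an item's marginal gain is the increase in its user's adoption probability times that user's expected marginal influence, and neither factor grows with the set. Rounding an optimal allocation upward costs at most $9c/8$. The $(1-1/e)$-approximation of Sviridenko (2004) for monotone submodular maximization under a knapsack constraint therefore supplies $\mathbf y(c)$.

The total time is polynomial in $n$, $h$, and $\ln(k_{\max}/k_{\min})$.

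## 5. Lower Bounds

### 5.1 Randomized Plans

The hard network consists of disjoint stars, with audiences that grow as the $h/2$ power of the hub's cost. Each hub is useful only in a narrow range of budgets. Funding one hub also leaves a sunk cost that handicaps the next.

**Theorem 2 (Impossibility).** *In either case, let $h\ge100$ and $L,\varepsilon>0$. Put $\beta=h/10$ and $\Lambda=\ln(\beta\ln\beta)$. There is an independent cascade instance, with all responses equal to $f$ and all costs in $[1,e^L]$, on which no randomized nested plan has ratio greater than*
$$\frac\kappa{hL}\left(1+\min\Big\{\frac L\Lambda,\frac{e^L}\beta\Big\}\right)+4\cdot0.9^{h/2}+\varepsilon.\tag{6}$$

*Proof.* We show that (6) bounds the average of $\tilde\sigma(\mathbf x(k))/\mathrm{OPT}(k)$ for every deterministic plan when $\ln k$ is uniform on $[0,L]$. Averaging over a randomized plan then proves the theorem.

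**Construction.** Fix a small $\zeta>0$. Choose finitely many hub costs $w_i\in[1,e^L]$ so that every $k\in[1,e^L]$ has $K(h\ln(k/w_i))\ge1-\zeta$ for some $i$. Hub $i$ is the center of a star with $\lceil Nw_i^{h/2}\rceil$ nodes, whose edges point outward and have probability $1$. Every leaf has cost $e^L$. By (1),
$$\mathrm{OPT}(k)\ge(1-\zeta)Nf(1)k^{h/2}\qquad(1\le k\le e^L).$$

Fix a plan, and let $z_i(k)$ be its spending on hub $i$. Define
$$r_i(k)=\Big(\frac{w_i}k\Big)^{h/2}\frac{f(z_i(k)/w_i)}{f(1)}
=\Big(\frac{z_i(k)}k\Big)^{h/2}K\Big(h\ln\frac{z_i(k)}{w_i}\Big),$$
with $r_i(k)=0$ when $z_i(k)=0$. Since $f(x)\le x$ on $[0,1]$, incentives to leaves add at most $1$ to the influence. Rounding the star sizes adds at most $1$ per hub. For large $N$, therefore,
$$\frac{\tilde\sigma(\mathbf x(k))}{\mathrm{OPT}(k)}\le\frac{\sum_ir_i(k)+\zeta}{1-\zeta}.\tag{7}$$

**Negligible contributions.** Call hub $i$ *timely at $k$* if $z_i(k)\ge0.9k$ and $w_i/2\le k\le2w_i$.

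Because $K\le1$ and $\sum_iz_i(k)\le k$, the hubs with $z_i(k)<0.9k$ contribute at most $0.9^{h/2-1}$ to $\sum_ir_i(k)$. At most one hub remains. If it is not timely, then $z_i(k)/w_i$ lies outside $[1/2,1.8]$. As $K(s)\le2e^{-|s|/2}$, it contributes at most $2\cdot1.8^{-h/2}$. Altogether, the hubs that are not timely at $k$ contribute at most $4\cdot0.9^{h/2}$.

**Timely contributions.** For each hub that is timely somewhere in $[1,e^L]$, choose one such budget. Number these hubs so that the chosen budgets are $k_1<\dots<k_m$. Nestedness gives $0.9k_{j-1}+0.9k_j\le k_j$, so $k_j\ge9k_{j-1}$. The gaps $\ell_j=\ln(k_j/k_{j-1})$ therefore exceed $2$ and sum to at most $L$.

Suppose that hub $j\ge2$ is timely at $k$. Then $k_j/4\le k\le4k_j$, and in particular $k>k_{j-1}$. Hence
$$z_j(k)\le k-0.9k_{j-1}\le(1-\eta_j)k,\qquad\eta_j:=e^{-\ell_j}/5.$$
The bound $z_j(k)\le(1-\eta_j)k$ also holds for $j=1$ with $\eta_1=0$. By (1) and the monotonicity of $f$,
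$$r_j(k)\le(1-\eta_j)^{h/2}K\Big(h\ln\frac{(1-\eta_j)k}{w_j}\Big).$$
The integral of the right side against $dk/k$ over $(0,\infty)$ is $(1-\eta_j)^{h/2}\kappa/h$. The average contribution of timely hubs is thus at most
$$\frac\kappa{hL}(1+\Sigma),\qquad\Sigma=\sum_{j=2}^m\exp(-\beta e^{-\ell_j}).\tag{8}$$

**Two bounds on $\Sigma$.** Each term is at most $e^{\ell_j}/\beta$. A sum of numbers that are at least $2$ is at most their product, so $\Sigma\le e^L/\beta$.

For the other bound, let $\chi(s)=s(1+\beta e^{-s})$. If $s\ge\ln\beta$, then $\chi(s)\ge s+e^{\Lambda-s}\ge\Lambda$. On $[2,\ln\beta]$, we have $\chi'(s)=1-(s-1)\beta e^{-s}\le0$. Thus $\chi(s)\ge\Lambda$ for all $s\ge2$, and
$$\exp(-\beta e^{-\ell_j})\le\frac1{1+\beta e^{-\ell_j}}\le\frac{\ell_j}\Lambda.$$
Summing gives $\Sigma\le L/\Lambda$. Combining (7), (8), and the negligible contributions yields (6) for sufficiently small $\zeta$. ∎

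**Corollary 1 (Optimal Randomized Ratios).** *As $h\to\infty$,*
$$\rho(\mathcal E_h)=\frac4{h(\ln h+\ln\ln h+O(1))},\qquad
\rho(\mathcal H_h)=\frac{2\pi}{h(\ln h+\ln\ln h+O(1))}.$$
*Moreover, in either case and uniformly over $W\ge1$,*
$$(1-o(1))\frac h\kappa\ln\min\{W,h\}\ \le\ \frac1{\rho_W(f)}\ \le\ (1+o(1))\frac h\kappa\ln\min\{W,h\}+83.$$

*Proof.* Letting $L\to\infty$ and $\varepsilon\to0$ in (6) gives $\rho(\mathcal C)\le\kappa/(h\Lambda)+4\cdot0.9^{h/2}$. Since $\Lambda=\ln h+\ln\ln h-O(1)$, this matches Theorem 1(a).

The upper bound on $1/\rho_W(f)$ follows from Theorem 1(b) when $W\le h$, and from Theorem 1(a) when $W>h$. The lower bound is trivial for $W=1$. Otherwise, apply Theorem 2 with $e^L=\min\{W,h/\ln h\}$. Then $e^L/\beta\le10/\ln h$ and $L\ge(1-o(1))\ln\min\{W,h\}$. The exponential term is $o(1/(hL))$ because $L\le\ln h$. ∎

### 5.2 Deterministic Plans

A dictionary produced by a fixed greedy order is deterministic, and such plans lose exponentially more. Let $\varphi=(1+\sqrt5)/2$.

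**Theorem 3.** *For every $h\ge1$,*
$$\varphi^{-2h}\le\rho^{\det}(\mathcal E_h)\le\varphi^{1-h},\qquad
\varphi^{-2h}\le\rho^{\det}(\mathcal H_h)\le2\varphi^{1-h}.$$
*The upper bounds hold with two users.*

*Proof.* **Upper bounds.** Put $d=\varphi^{1-h}$. Take two isolated users with costs $1$ and $\varphi^2$, and with responses $\varphi^{-h-1}\min\{1,x\}^h$ and $\min\{1,x\}^h$, respectively. After multiplication by $\varphi^{h+1}$, the value of spending $(z_1,z_2)$ is
$$\min\{1,z_1\}^h+d\min\{\varphi^2,z_2\}^h.$$
We may assume that $z_1(k)\le1$ for all $k$. The convex function $u(s)=s^h+d(1-s)^h$ satisfies $u(0)=d$ and $u(\varphi^{-2})=d^2$.

If $z_1(1)\le\varphi^{-2}$, the plan has value at most $d$ at budget $1$, where the optimum is at least $1$.

Otherwise, $k\mapsto\varphi^2z_1(k)$ is a nondecreasing map of $[1,\varphi^2]$ into itself, so it has a fixed point $k$. At that budget, the plan has value at most $k^hu(\varphi^{-2})=d^2k^h$. Funding only the second user yields $dk^h$.

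Either way, the ratio is at most $d$. For Hill curves, replace $\min\{1,x\}^h$ by $x^h/(1+x^h)$. This multiplies every value by a factor in $[1/2,1]$, so the ratio is at most $2d$.

**Lower bounds.** Let $c_j=\varphi^{2j}$ for $j\in\mathbb Z$, and let $\mathbf y_j$ be optimal for budget $c_j$. Note that $\sum_{i\le j}c_i=\varphi c_j$. For $\varphi c_j\le k<\varphi c_{j+1}$, set
$$\mathbf x(k)=\sum_{i\le j}\mathbf y_i+\frac{k-\varphi c_j}{c_{j+1}}\,\mathbf y_{j+1}.$$
This is a nested plan. If $k\le c_{j+1}$, Lemma 1(a) shows that its value is at least $\mathrm{OPT}(c_j)\ge\varphi^{-2h}\mathrm{OPT}(k)$. If $k>c_{j+1}$, the same lemma bounds its value from below by
$$\Big(\frac{k-\varphi c_j}{c_{j+1}}\Big)^h\Big(\frac{c_{j+1}}k\Big)^h\mathrm{OPT}(k)
\ge(1-\varphi^{-1})^h\,\mathrm{OPT}(k)=\varphi^{-2h}\,\mathrm{OPT}(k).\qquad∎$$

## 6. Conclusion

### 6.1 Summary

Under steep convex or sigmoid response, no nested plan can guarantee a constant fraction of the optimal influence at all budgets. Randomization improves the best guarantee from $e^{-\Theta(h)}$ to $(\kappa+o(1))/(h\ln h)$. The constant is $4$ for bounded elasticity and $2\pi$ for uncapped Hill curves.

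### 6.2 Implications for Practice

The loss can arise even when all users respond identically and their costs differ only slightly. A forecast of the budget does not remove it, since Theorem 2 holds on average over a known distribution of budgets. Budget slack does remove it: the doubling rule from online bidding gives a nested plan whose value at budget $4k$ is at least $\mathrm{OPT}(k)$.

### 6.3 Limitations

Corollary 1 is asymptotic in $h$, and its hard networks have audiences exponential in $h$. For moderate steepness, Theorem 3 is more informative. The guarantee with constant $2\pi$ assumes that the Hill curves are not cut off by an incentive cap. Arbitrarily capped Hill curves still lie in $\mathcal E_h$ and receive the guarantee with constant $4$. All results concern influence under a hard budget, and we make no claim about profit.

### 6.4 Future Steps

The base of the deterministic loss remains between $\varphi$ and $\varphi^2$. Finding it appears closely related to the incremental maximization problem studied by Disser et al. (2023). It would also be useful to find the exact ratios at small values such as $h=2$, and the leading constants for other S-shaped families.
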